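# Short- and Long-term Fairness of the IEEE 802.11 Backoff Process without the Decoupling Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fairness of the Distributed Coordination Function (DCF) can be measured by the number $K$ of packets that competing stations deliver while a tagged station delivers $l$ packets. Existing closed forms for its distribution either omit collisions or assume that the stations decouple. We analyze the coupled backoff process of $M$ greedy stations with uniform backoff values, collisions, no retry limit, and a window that doubles from $W$ up to $2^mW$. We prove an exponential bound on the deviations of $K$ for every $M$, $W$, $l$, and initial state, with constants that depend only on $m$. For fixed $m$ and $W\to\infty$ we then determine the steady-state distribution of $K$, with an error that vanishes uniformly in $l$ and in $M\le 1+\Lambda W$. The constant $\Lambda$ is explicit. For $m\le6$ the range comprises all loads whose fixed-point collision probability is at most $1-1/e$. In this limit the long-term variance is an explicit, load-dependent multiple of the variance in the negative binomial model of Bredel and Fidler.

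## I. INTRODUCTION

Identical stations that use the DCF obtain equal shares of the channel in the long run. Packet delays, however, depend on how far the shares deviate over finite intervals. Bredel and Fidler [1] describe these deviations by the distribution $\mathsf P[K=k|l]$ of the inter-transmissions. Their main fairness result [1, Th. 2] assumes i.i.d. exponential backoff values and states that

$$\mathsf P[K=k|l]=\binom{k+l-1}{k}p^l(1-p)^k,\qquad p=1/M. \tag{1}$$

From (1) they obtain a Chernoff bound, a Gaussian approximation with variance $lM(M-1)$, and Jain's fairness index. The model agrees with their measurements for two stations but is too optimistic for three or four.

Under the assumption behind (1), stations never collide and windows never change. In the protocol, a collision enlarges the windows of several stations at once, which makes the stations dependent. Later work [2] accounts for window growth by assuming this dependence away.

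In this paper we keep the dependence and obtain two results. First, Th. 1 gives a counterpart of the Chernoff bound of [1] that holds at every load and for every window size. Second, Th. 2 gives the distribution that takes the place of (1) for large $W$ and $M-1\le\Lambda W$. Its error is uniform in $M$ and $l$, so it covers two stations as well as many, and short-term as well as long-term fairness. In the same range, as $W$ and $lM$ grow, Jain's index $f$ satisfies

$$\frac1f-1\sim v^2\,\frac{M}{l(M-1)},$$

where $v^2$ is an explicit function of the load. Model (1) corresponds to $v^2=1$. For $m=6$ the correct factor is $1/3$ at vanishing load and about $12.7$ at collision probability $1/2$.

Sect. II defines the model and reviews earlier work. Sect. III proves the bound for arbitrary load. Sect. IV shows that finitely many stations decouple over bounded intervals. Sect. V combines the two to obtain the distribution on all time scales, and Sect. VI concludes.

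## II. BACKGROUND AND RELATED WORK

### A. The DCF Backoff Process

We count time in backoff slots, i.e. periods in which the countdown is frozen are removed. Fix $m\ge1$. There are $M\ge2$ greedy stations, and the minimum window is $W\ge2$. Let $w_s=2^{\min(s,m)}$ and $W_s=w_sW$.

An attempt succeeds if it is the only one in its slot. A station enters stage $0$ after a success, and stage $\min(s+1,m)$ after a collision in stage $s$. On entering stage $s$ it draws a backoff value uniformly from $\{1,\dots,W_s\}$ and attempts again that many slots later. This is the Markov model of [3, Sect. III-A] without a retry limit.

We keep the backoff values hidden. Let $\mathcal F_t$ be the history of attempts up to slot $t$. The state $Z_t$ lists the stage of each station $i$ and the number $r_i$ of slots left in its window. Given $\mathcal F_{t-1}$, the stations attempt in slot $t$ independently, with probabilities

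$$h_i(t)=1/r_i\ \ge\ 1/W_m .$$

A silent station decrements $r_i$, and a station that enters stage $s$ sets $r_i=W_s$. We write $\mathsf P_z$ for the law of the chain started in state $z$.

From every state, $m$ consecutive collisions of all stations lead to one and the same state, from which any station can succeed. Hence the stationary law is unique and invariant under permutations of the stations, and each station succeeds infinitely often.

The symbols $c$ and $C$ denote positive constants that depend only on $m$. Let $J_i(t)$ and $N_i(t)$ count the attempts and the successes of station $i$ in slots $1,\dots,t$. Backoff values can be generated as $\lceil UW_s\rceil\ge UW$ from i.i.d. uniform variables $U$ on $(0,1)$. Comparison with the renewal process of the $U$ gives

$$\mathsf E_z[J_i(t)^q]\le C_q(1+t/W)^q\qquad\text{for all }z,\ t,\text{ and }q\ge1. \tag{2}$$

We tag station $M$, denote the slot of its $l$-th success by $\tau_l$, and define

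$$K=K_l=\sum_{i=1}^{M-1}N_i(\tau_l).$$

*Steady state* means that the stationary chain is conditioned on a success of station $M$ in slot $0$. We write $\mathsf P[K\le k|l]$ for the resulting distribution. By symmetry and the ergodic theorem, $\mathsf E[K]=(M-1)l$ in steady state. Jain's index [4] is $f=\mathsf E[K]^2/\mathsf E[K^2]$.

### B. Related Work on Fairness

Berger-Sabbatel et al. [5] introduce inter-transmissions and compute their distribution for $M=2$ and $l=1$ without collisions. Besides (1), Bredel and Fidler give a Gaussian approximation for two stations with general i.i.d. backoff values [1, Th. 1].

Collisions are usually handled by the decoupling assumption of Bianchi [6], see also [7], under which attempts collide independently with a constant probability. The work closest to ours is that of Cho and Jiang [2]. Under this assumption they represent each station by a renewal process, compute the coefficient of variation of the per-packet backoff, and derive inter-transmission formulas for general populations. The renewal model of Sect. IV-A is theirs, apart from the retry limit. Our contribution is to prove that it describes the coupled process, uniformly over population sizes and time scales.

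Decoupling is not automatic. Bhattacharya and Kumar [3] study parameters for which it is inaccurate and develop a refined approximation. Combes, Mathieu, and Bonald [8] show that it can fail qualitatively when the number of stages is unbounded.

The justifications of steady-state decoupling in [9], [10] replace uniform by geometric backoff values. For finitely many stages, [10] requires attempt probabilities of at most $1/M$, which corresponds to roughly $M\le W/2$. Moreover, a mean field limit describes a bounded number of packets per station. It does not control fairness when $l$ is arbitrarily large relative to $M$ and $W$.

## III. FAIRNESS BOUNDS AT ARBITRARY LOAD

We first show that the process quickly forgets which of two stations is which, whatever the other stations do. The proof applies a Doeblin minorization to a state and its mirror image. It does not require the whole network to mix quickly.

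**Lemma 1 (Exchange of two stations)** *Fix stations $i\ne j$. Let $\epsilon_n=1$ if the $n$-th success of this pair belongs to $i$, and $\epsilon_n=-1$ otherwise. Let $\Delta N_i(t)=N_i(t)-N_i(t-1)$. For all $M$, $W$, and $z$,*

$$\sum_{n\ge1}\big|\mathsf E_z[\epsilon_n]\big|\le C,\qquad \sum_{t\ge1}\big|\mathsf E_z[\Delta N_i(t)-\Delta N_j(t)]\big|\le C .$$

*Proof:* Let $\sigma$ exchange $i$ and $j$. We couple two copies of the process, started in $z$ and $\sigma z$, in rounds of at most $\max(m,W)$ slots. In each slot, the attempts of the two copies will be either identical or mirror images under $\sigma$. A round that starts in mirrored states will end in equal states with probability at least $c$, and in mirrored states otherwise. Once equal, the copies move together.

If $W<4m$, we run the copies as mirror images for $m$ slots. With probability at least $W_m^{-2m}\ge c$, both $i$ and $j$ attempt in all these slots. Both then have stage $m$ and $r=W_m$, so the copies are equal.

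If $W\ge4m$, let $L=\lfloor W/4\rfloor\ge\max(m,W/8)$. A round has two halves of $L$ slots. In the first half the copies are mirror images. Both $i$ and $j$ attempt in this half with probability at least $(1-(1-1/W_m)^L)^2\ge c$. If they do not, the second half is mirrored as well.

If they do, let $y$ and $\sigma y$ be the states reached. Throughout the second half we have $r_i,r_j\ge W/2$, so $h_i,h_j\in[1/W_m,2/W]$. Write the attempts of the second half as an array $\omega$ with one row per station. Its probability factorizes as

$$\mathsf P_y[\omega]=F(\omega)F_i(\omega)F_j(\omega),$$

where $F_i$ and $F_j$ collect the factors $h$ or $1-h$ of stations $i$ and $j$, and $F$ collects those of all other stations. The function $F$ is the same for $y$ and $\sigma y$, and is unchanged if rows $i$ and $j$ are exchanged. For fixed rows $i$ and $j$, it sums to one over the other rows.

Let $\mathcal G$ be the set of arrays in which $i$ and $j$ each attempt exactly $m$ times. On $\mathcal G$,

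$$F_i,F_j\ge W_m^{-m}(1-2/W)^L\ge\tfrac12W_m^{-m}.$$

Thus both $\mathsf P_y$ and $\mathsf P_{\sigma y}$ dominate the $\sigma$-invariant measure $\pi=\frac14W_m^{-2m}F\,1_{\mathcal G}$. Its total mass is

$$\tfrac14W_m^{-2m}\binom Lm^2\ge\tfrac14\,(2^{m+3}m)^{-2m}.$$

An array in $\mathcal G$ leads to the same state from $y$ and from $\sigma y$. Indeed, the stage after $m$ attempts is determined by their outcomes: either one of them is a success, or all are collisions and the stage is $m$. The value of $r$ then follows from the time of the last attempt. We give both copies the same array on the part $\pi$, and mirrored arrays on the remainder $\mathsf P_y-\pi$. This completes the coupling.

The pair succeeds in the same slots in both copies, and the owners of these successes agree once the copies are equal. By (2), the expected number of successes of the pair until then is at most $\sum_{k\ge0}(1-c)^kC$, which depends only on $m$. Both expectations in the lemma change sign when $z$ is replaced by $\sigma z$. Hence both sums are bounded by this expected number. ∎

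**Theorem 1 (Exponential bound)** *For all $M\ge2$, $W\ge2$, $l\ge1$, $x\ge0$, and every initial state $z$,*

$$\mathsf P_z\left[\Big|\frac{K}{M-1}-l\Big|\ge x\right]\le C\exp\left(-\frac{c\,x^2}{l+x}\right),$$

*where $c$ and $C$ depend only on $m$.*

*Proof:* Apply Lemma 1 to the pair $(i,M)$ and let $\Sigma_n=\epsilon_1+\dots+\epsilon_n$. By the strong Markov property, the conditional expectation of $\Sigma_n$ at the $k$-th success of the pair, $k\le n$, is within $C$ of $\Sigma_k$. These conditional expectations form a martingale with increments of at most $1+2C$. Azuma's inequality yields

$$\mathsf P_z\big[|\Sigma_n|\ge x+C\big]\le2\exp\left(-\frac{x^2}{2n(1+2C)^2}\right).$$

Let $D_i=N_i(\tau_l)-l$ and let $x\ge1$ be an integer. If $D_i\ge x$, then $\Sigma_{2l+x-1}\ge x+1$. If $D_i\le-x$, then $x\le l$ and $\Sigma_{2l-x}\le-x$. After adjusting the constants, we obtain for all real $x\ge0$ that

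$$\mathsf P_z[|D_i|\ge x]\le Ce^{-2c\,q(x)},\qquad q(x)=\frac{x^2}{l+|x|}.$$

Integration gives $\mathsf E_z[e^{cq(D_i)}]\le1+C$. The function $e^{cq}$ is convex, and $K/(M-1)-l$ is the average of the $D_i$. Jensen's inequality followed by Markov's inequality proves the claim. ∎

**Corollary 1 (Fairness index and sample path bound)** *For all $M,W\ge2$ and $l\ge1$, the steady-state index satisfies $f\ge l/(l+C)$. For every $z$, $0<\delta\le1$, and $x\ge0$,*

$$\mathsf P_z\big[\exists\, l\ge1:\ K_l\ge(M-1)((1+\delta)l+x)\big]\le C\delta^{-2}e^{-c\delta x}.$$

*Proof:* Integrating Th. 1 gives $\operatorname{Var}K\le C(M-1)^2l$, which proves the first claim. For the second, use $q(\delta l+x)\ge\delta(\delta l+x)/2$ and sum over $l$. ∎

The second bound is an affine envelope of the kind used for the inter-transmissions in the service curve of [1, Th. 3]. Here it holds in the presence of collisions and window doubling.

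## IV. DECOUPLING WITH UNIFORM BACKOFF

### A. The Renewal Model

For $\alpha\ge0$ put $\gamma=1-e^{-\alpha}$ and

$$x_s^*(\alpha)=\alpha(1-\gamma)\gamma^s\ \ (s<m),\qquad x_m^*(\alpha)=\alpha\gamma^m,\qquad G_m(\alpha)=\frac12\sum_{s=0}^m2^sx_s^*(\alpha).$$

Let $\kappa$ be geometric with $\mathsf P[\kappa\ge k]=\gamma^k$. Since $G_m(\alpha)=\frac\alpha2\mathsf E[2^{\min(\kappa,m)}]$, the function $G_m$ is strictly increasing in $\alpha$ and nondecreasing in $m$. Given a load $\lambda\ge0$, we define $\alpha$ and $\gamma$ by

$$G_m(\alpha)=\lambda. \tag{3}$$

This is the large-window form of Bianchi's fixed point equation. We consider loads up to

$$\Lambda=G_{\min(m,6)}(1). \tag{4}$$

Tab. I in the appendix lists the values. In particular, $\Lambda\approx3.167$ for $m=5$ and $\Lambda\approx4.188$ for $m\ge6$. The condition $\lambda\le\Lambda$ implies $\gamma\le1-1/e$, and is equivalent to it for $m\le6$.

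The per-packet backoff of [2], in units of $W$ slots, is $\Omega=\sum_{k=0}^{\kappa}w_kU_k$, where the $U_k$ are uniform on $(0,1)$ and all variables are independent. Its mean $\mu$ and squared coefficient of variation $v^2$ are

$$\mu=\frac12\sum_{k\ge0}\gamma^kw_k,\qquad v^2=\frac1{\mu^2}\sum_{k\ge0}\gamma^kw_k\Big(\frac{w_k}3+\frac12\sum_{j<k}w_j\Big)-1. \tag{5}$$

For $\lambda\le\Lambda$, each moment of $\Omega$ is uniformly bounded, and $\mu$ and $v$ are bounded away from zero.

Let $R(t)$ count the points in $(0,t]$ of a stationary renewal process with gaps distributed as $\Omega$. Then $\mathsf E[R(t)]=t/\mu$ and, uniformly in $\lambda\le\Lambda$,

$$V(t):=\operatorname{Var}R(t)=v^2t/\mu+O(1+\sqrt t). \tag{6}$$

To see this, sum the centered gaps that start at the points in $(0,t]$. By Wald's second identity, the sum has second moment $v^2\mu t$. It differs from $t-\mu R(t)$ by the difference of two stationary residual lifetimes, which is bounded in $L^2$.

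### B. The Mean Field Equation

For $x\in[0,\infty)^{m+1}$ let $a=\sum_sx_s$ and define

$$\Phi_0(x)=ae^{-a},\qquad \Phi_s(x)=(1-e^{-a})x_{s-1}\ \ (0<s<m),\qquad \Phi_m(x)=(1-e^{-a})(x_{m-1}+x_m).$$

The map $\Phi$ turns the attempt rates of the stages into their entry rates. It is globally Lipschitz. With uniform backoff values, the mean field obeys the delay equations

$$x_s(t)=\frac1{w_s}\int_0^{w_s}\Phi_s(x(t-u))\,du, \tag{7}$$

$$\lambda=\sum_{s=0}^m n_s(t),\qquad n_s(t)=\int_0^{w_s}\Phi_s(x(t-u))\Big(1-\frac u{w_s}\Big)du. \tag{8}$$

**Lemma 2 (No oscillation)** *Let $0\le\lambda\le\Lambda$. Every continuous nonnegative function $x$ that satisfies (7) and (8) for all $t\in\mathbb R$ equals the constant $x^*(\alpha)$, with $\alpha$ from (3).*

Comparison with the extreme value of the attempt rate, using that $ae^{-a}$ increases on $[0,1]$, is an idea from the geometric case [9], [10]. Here we also have to show that the rate cannot exceed one.

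*Proof:* Write $y_s=\Phi_s(x)$. By (8), the integral of $y_s$ over any interval of length $w_s/2$ is at most $2\lambda$. Hence $x$ is bounded. Let $A=\sup_ta(t)$ and $g=1-e^{-A}$. The case $A=0$ is trivial, so assume $A>0$ and put $\beta=\max_{0\le a\le A}ae^{-a}$.

From (7) we have $\sup x_s\le\sup y_s$. Induction over $s<m$, followed by the inequality $\sup y_m\le g(\sup y_{m-1}+\sup y_m)$, shows that $x_s,y_s\le c_s$, where

$$c_s=\beta g^s\ \ (s<m),\qquad c_m=\beta g^m/(1-g).$$

Given $x_s(t)=\theta c_s$, the integral $n_s(t)$ is smallest if $y_s=c_s$ on the oldest fraction $\theta$ of the window and $y_s=0$ elsewhere. Thus $n_s(t)\ge c_sw_s\theta^2/2$. For $\nu>0$ define

$$\psi_\nu(w)=\max_{0\le\theta\le1}\Big(\nu\theta-\frac{w\theta^2}2\Big)=\begin{cases}\nu-w/2,&w\le\nu,\\ \nu^2/(2w),&w\ge\nu.\end{cases}$$

Then $n_s(t)\ge\nu x_s(t)-c_s\psi_\nu(w_s)$. Summing over $s$ and taking the supremum over $t$ gives

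$$\lambda\ge\nu A-\sum_{s=0}^mc_s\psi_\nu(w_s). \tag{9}$$

Since $y_m\le A$, inequality (9) also holds with $c_m$ replaced by $A$. An elementary calculation in the appendix shows that these inequalities force $\lambda>\Lambda$ if $A>1$.

Hence $A\le1$, so $\beta=Ae^{-A}$ and $c_s=x_s^*(A)$. These values sum to $A$, and (9) with $\nu=w_m$ becomes $\lambda\ge\sum_sc_sw_s/2=G_m(A)$. On the other hand, $n_s(t)\le c_sw_s/2$ for every $t$, with equality only if $y_s=c_s$ throughout the window. Therefore $y_s$ and $x_s$ are identically $c_s$, and $G_m(A)=\lambda$. ∎

### C. Convergence of the Backoff Process

In this subsection we consider any sequence of systems and slots $t$ such that

$$W\to\infty,\qquad (M-1)/W\to\lambda\le\Lambda,\qquad t/W\to\infty. \tag{10}$$

The initial states are arbitrary, and $M$ may stay bounded. Since the sequences are arbitrary, the limits below are uniform in the initial state and in the choice of stations. In particular, they hold for the stationary chain.

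**Lemma 3 (Idle probability)** *Under (10), $\prod_i(1-h_i(t))\to e^{-\alpha}$ in probability.*

*Proof:* Let $Y_s(u)$ be the number of stations that attempt in slot $u$ and then enter stage $s$. For a slot $k>W_m$, let $X_s(k)$ be the sum of $h_i(k)$ over the stations in stage $s$, and put

$$Q(k)=\sum_ih_i(k)^2,\qquad \xi_s(k)=\frac1{W_s}\sum_{u=k-W_s}^{k-1}Y_s(u).$$

By (2) and $M\le CW$, the vector $\xi(k)$ is bounded in $L^2$.

First, we compare $X$ with $\xi$. Consider a backoff value drawn for stage $s$ in a slot $u\in[k-W_s,k-1]$. The conditional probability that it expires in slot $k$ is a martingale that starts at $1/W_s$. Let $d=W_s-(k-1-u)$. At time $k-1$, the martingale equals $1/d$ with probability $d/W_s$ and zero otherwise, so its second moment is $1/(dW_s)$.

Summed over all such draws, the initial values give $\xi_s(k)$ and the final values give $X_s(k)$. In particular $\mathsf E[X_s(k)]=\mathsf E[\xi_s(k)]$, so the expected number of attempts in each slot after $W_m$ is at most $C$.

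The martingale increments of different draws are orthogonal, because the stations attempt conditionally independently and each has only one pending draw. For $k>2W_m$ it follows that

$$\sum_s\mathsf E[(X_s(k)-\xi_s(k))^2]\le\mathsf E[Q(k)]\le\sum_s\sum_{d=1}^{W_s}\frac C{dW_s}\le\frac{C\log W}W. \tag{11}$$

We apply the same argument to the event that a draw expires in slot $k$ or later. Exactly $M$ draws made before slot $k$ have this property. Each variance is at most one, and the expected number of draws involved is at most $CW$. Hence

$$\frac MW=\frac1W\sum_s\sum_{u=k-W_s}^{k-1}Y_s(u)\Big(1-\frac{k-1-u}{W_s}\Big)+O(W^{-1/2})\quad\text{in }L^2. \tag{12}$$

Next, we replace $Y$ by $\Phi(\xi)$. In any slot, with $a=\sum_ih_i$, we have $|\prod_{j\ne i}(1-h_j)-e^{-a}|\le\min(1,Q+h_i)$. Consequently,

$$\big|\mathsf E[Y_s(u)|\mathcal F_{u-1}]-\Phi_s(X(u))\big|\le(1+a)\min(1,Q).$$

For $u>2W_m$, the variable $a$ is bounded in $L^2$. By (11) and the Cauchy–Schwarz inequality, the right-hand side tends to zero in $L^1$. The same holds for $\Phi(X(u))-\Phi(\xi(u))$. In addition, the martingale differences $Y_s(u)-\mathsf E[Y_s(u)|\mathcal F_{u-1}]$ have second moments of at most $\mathsf E[a+a^2]\le C$.

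Therefore, in (12) and in the definition of $\xi_s$, we may replace $Y_s(u)$ by $\Phi_s(\xi(u))$ at an $L^1$ cost of $o(1)$, uniformly in $k>3W_m$.

Finally, we pass to the limit. Let $\hat\xi_s(k)=W_s^{-1}\sum_{u=k-W_s}^{k-1}\Phi_s(\xi(u))$, so that $\hat\xi(k)-\xi(k)\to0$ in $L^1$ uniformly. Interpolate $\hat\xi$ linearly, center time at $t$, and measure it in units of $W$.

On each compact interval, the maximum of $\xi$ is at most $1/W$ times the total number of attempts in a slightly longer interval. This quantity is tight by (2). Up to a constant, it also bounds $\hat\xi$ and its Lipschitz constant. Thus $\hat\xi$ is tight for locally uniform convergence on $\mathbb R$.

Every subsequential limit satisfies (7) and, by (12), also (8). Lemma 2 shows that the limit is $x^*(\alpha)$. By (11), $\sum_ih_i(t)\to\alpha$ and $Q(t)\to0$ in probability, which proves the claim. ∎

**Lemma 4 (Decoupling)** *Assume (10) and select a fixed number $r$ of stations. Their success times after slot $t$, in units of $W$, converge jointly in distribution to $r$ independent copies of $R$. Joint moments of the counts in bounded intervals converge as well.*

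*Proof:* Fix integers $B,T$ and consider the slots from $t-BW$ to $t+TW$. At the beginning of this interval, start $r$ ideal stations in the states of the selected stations. Ideal stations follow the same rules, except that their attempts fail independently with probability $\gamma$. As long as the real and ideal stations agree, let them attempt in the same slots. If exactly one selected station attempts, couple the two outcomes maximally.

Fix $\delta>0$. A selected station reaches $h_i>1/(\delta W)$ only if one of its backoff values falls among the last $\delta W$ slots of its window. Each draw does so with probability at most $\delta$. By (2), the probability that this happens in our interval is at most $Cr(1+B+T)\delta$.

Until it happens, the conditional probability of a first disagreement in slot $u$ is at most

$$\frac{2r^2}{(\delta W)^2}+\frac r{\delta W}\Big|\prod_i(1-h_i(u))-e^{-\alpha}\Big|.$$

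The first term accounts for simultaneous attempts of selected stations and for their factors in the product. By Lemma 3, the expected sum of these bounds over $(B+T)W$ slots tends to zero. Letting $\delta\to0$ shows that the real and ideal stations agree with probability tending to one.

Given their starting states, the ideal stations are independent. Up to rounding errors of $1/W$ per draw, their rescaled successes form delayed renewal processes with gaps $\Omega$. The delays are stochastically bounded by $w_m(1+\kappa)$. Since $\Omega$ has a density and a finite mean, the residual lifetime at time $B$ converges in law to its stationary version as $B\to\infty$ [11]. The convergence is uniform over these delays, because they are tight.

This proves convergence in distribution. Convergence of moments follows from (2). ∎

## V. SHORT- AND LONG-TERM FAIRNESS

For given $M$ and $W$, define $\Omega$ using the load $\lambda=(M-1)/W$. Let $S_l$ be a sum of $l$ independent copies of $\Omega$. Let $R_1,\dots,R_{M-1}$ be independent copies of $R$, independent of $S_l$, and put

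$$\tilde K=\sum_{i=1}^{M-1}R_i(S_l).$$

If $\Omega$ is replaced by an exponential variable, then $\tilde K$ has distribution (1). In our case, conditioning on $S_l$ and using (6) gives

$$\operatorname{Var}\tilde K=(M-1)^2lv^2+(M-1)\mathsf E[V(S_l)]=v^2lM(M-1)\Big(1+O\Big(\frac1{M\sqrt l}\Big)\Big). \tag{13}$$

**Theorem 2 (Distribution of inter-transmissions)** *Fix $m\ge1$ and let $\Lambda$ be given by (4). There is a function $\varepsilon(W)$ that tends to zero as $W\to\infty$ such that, in steady state,*

$$\big|\mathsf P[K\le k|l]-\mathsf P[\tilde K\le k]\big|\le\varepsilon(W),\qquad\left|\frac{\operatorname{Var}K}{\operatorname{Var}\tilde K}-1\right|\le\varepsilon(W)$$

*for all $2\le M\le1+\Lambda W$, all $l\ge1$, and all $k$.*

*Proof:* It suffices to show that both errors vanish along a subsequence of any admissible sequence $(W,M,l)$ with $W\to\infty$. We may therefore assume that the load converges and that each of $M$ and $l$ is constant or tends to infinity. The law and the moments of $\Omega$ are continuous in the load. In limiting expressions, $\Omega$, $\mu$, $v$, and $V$ refer to the limiting load. Let

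$$\bar N(t)=\frac1{M-1}\sum_{i<M}N_i(t),\qquad\rho=\lim\frac M{M-1}.$$

*Case 1: $l$ is constant.* Let $\chi$ be a bounded function of the successes after slot $0$, and let $\chi_t$ be the same function of the successes after slot $t$. By stationarity, the steady-state expectation of $\chi$ is

$$\mathsf E_{\rm st}\Big[\sum_{t=1}^W\Delta N_M(t)\chi_t\Big]\Big/\ \mathsf E_{\rm st}[N_M(W)], \tag{14}$$

where $\mathsf E_{\rm st}$ refers to the unconditioned stationary chain.

Take $\chi$ to be a continuous function of the rescaled successes of finitely many stations. The limit in Lemma 4 almost surely has no simultaneous points and no points at $0$ or $1$. Hence Lemma 4 and (2) allow us to pass to the limit in (14), which yields the same formula for independent renewal processes. Thus, in steady state, the tagged station converges to an undelayed renewal process, and any fixed number of other stations converge to independent stationary ones. In particular, $\tau_l/W\Rightarrow S_l$, where $\Rightarrow$ denotes convergence in distribution.

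If $M$ is constant, we select all stations. Then $K$ and $\tilde K$ converge to the same integer-valued limit, so the difference of their distribution functions vanishes uniformly.

If $M\to\infty$, Lemma 4 for pairs shows that, for the stationary chain, $\bar N(\lfloor uW\rfloor)$ has mean tending to $u/\mu$ and variance tending to zero. By monotonicity, it converges to $u/\mu$ in probability, locally uniformly in $u$. By (14) and (2), the same is true in steady state. Hence

$$K/(M-1)=\bar N(\tau_l)\Rightarrow S_l/\mu .$$

By the law of large numbers, $\tilde K/(M-1)$ has the same limit. This limit has a continuous distribution function, so the convergence is again uniform.

*Case 2: $l\to\infty$.* Here Lemma 4 alone does not suffice, because $l$ may grow arbitrarily fast. We use a martingale approximation in the manner of Gordin [12], with the required uniform bound supplied by Lemma 1.

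Let $D(t)=\bar N(t)-N_M(t)$, so that $D(\tau_l)=K/(M-1)-l$. By Lemma 1, the series $\varphi(z)=\sum_{t\ge1}\mathsf E_z[D(t)-D(t-1)]$ converges absolutely and $|\varphi|\le C$. By the Markov property,

$$\Gamma(t)=D(t)+\varphi(Z_t)-\varphi(Z_0)$$

is a martingale, and $|\Gamma(t)-D(t)|\le2C$. We claim that for any sequence of integers $B\to\infty$, uniformly in $z$,

$$\frac{\mathsf E_z[\Gamma(BW)^2]}B\to\frac{\rho v^2}\mu,\qquad\frac{\mathsf E_z[N_M(BW)]}B\to\frac1\mu. \tag{15}$$

To prove this, fix an integer $b$ and divide time into pieces of $bW$ slots. Consider a piece whose index tends to infinity. By Lemma 4, the success counts of the stations in this piece have means tending to $b/\mu$, variances tending to $V(b)$, and covariances tending to zero. These limits are uniform over stations and initial states.

The increment of $D$ over the piece therefore has second moment $\rho V(b)+o(1)$. By (6), the increment of $\Gamma$ has second moment $b\rho v^2/\mu+O(\sqrt b)+o(1)$. Each early or incomplete piece contributes $O(b^2)$ by (2). Since martingale increments are orthogonal, the error in the first part of (15) is asymptotically at most $C/\sqrt b$. We let $b\to\infty$. Summing the means proves the second part.

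Now choose $B\to\infty$ with $B^4=o(l)$, and put $n=\lfloor l\mu/B\rfloor$. Consider the increments of $\Gamma/\sqrt l$ over $n$ blocks of $BW$ slots. Because (15) is uniform in $z$, their conditional variances sum to $\rho v^2+o(1)$. By (2), their third absolute moments sum to $O(nB^3/l^{3/2})=o(1)$. Under these two conditions, the martingale central limit theorem [13, Cor. 3.1] gives

$$\Gamma(nBW)/\sqrt l\Rightarrow N(0,\rho v^2).$$

It remains to replace $nBW$ by $\tau_l$. For fixed $\theta>0$, the conditional means of the increments of $N_M$ over $\lfloor\theta n\rfloor$ blocks sum to $(\theta+o(1))l$ by (15). The remaining martingale has variance $O(nB^2)=o(l^2)$. It follows that $\tau_l/(nBW)\to1$ in probability.

By Doob's inequality and (15), the oscillation of $\Gamma$ between the times $(1\pm\delta)nBW$ has second moment at most $C\delta l+o(l)$. Letting $\delta\to0$, we conclude that

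$$\frac{K-(M-1)l}{(M-1)\sqrt l}\Rightarrow N(0,\rho v^2). \tag{16}$$

For the renewal model, write

$$\frac{\tilde K-(M-1)l}{(M-1)\sqrt l}=\frac{S_l/\mu-l}{\sqrt l}+\frac1{(M-1)\sqrt l}\sum_{i<M}\Big(R_i(S_l)-\frac{S_l}\mu\Big).$$

The first term tends to $N(0,v^2)$. If $M\to\infty$, the second term vanishes by (6). If $M$ is constant, then given $S_l$ it tends to $N(0,v^2/(M-1))$ by the renewal central limit theorem [11]. Both central limit theorems hold uniformly in the load by the Berry–Esseen bound, since $\Omega$ has a bounded third moment and a variance bounded away from zero. Thus $\tilde K$ also satisfies (16), and the difference of the distribution functions vanishes uniformly.

*Variances.* In every case, $(K-(M-1)l)/((M-1)\sqrt l)$ has mean zero and converges in distribution. Its square is uniformly integrable by Th. 1, so its variance converges to that of the limit. The same holds for $\tilde K$, by (13) if $lM\to\infty$ and by continuity in the load otherwise. The limiting variance is at least $v^2>0$. ∎

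**Corollary 2 (Closed forms)** *Fix $m$, let $W\to\infty$ with $2\le M\le1+\Lambda W$, and take $\mu$ and $v$ from (5). The following hold in steady state, uniformly in $k$.*

*(a) If $l\to\infty$, then for any behavior of $M$,*

$$\mathsf P[K\le k|l]=\mathsf P\left[N(0,1)\le\frac{k-(M-1)l}{v\sqrt{lM(M-1)}}\right]+o(1).$$

*(b) If $M\to\infty$, then for any behavior of $l$,*

$$\mathsf P[K\le k|l]=\mathsf P\left[S_l\le\frac{\mu k}{M-1}\right]+o(1).$$

*(c) If $lM\to\infty$, then*

$$f=\frac{l}{l+(1+o(1))\,v^2\frac M{M-1}}.$$

*Proof:* We argue along subsequences as before. Part (a) is (16). Part (b) was shown in Case 1 for constant $l$. For $l\to\infty$ it follows from (16) with $\rho=1$ and the central limit theorem for $S_l$. Part (c) follows from Th. 2, (13), and $\mathsf E[K]=(M-1)l$. ∎

Setting $v=1$ in (a) and (c) recovers the expressions in [1, Cor. 3] and [1, Eq. (4)]. Thus the improvement of fairness with $\sqrt l$ found in [1] persists in the coupled process. The insensitivity to the backoff parameter does not, since $v$ depends on $(M-1)/W$.

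As an illustration, take the IEEE 802.11g parameters $W=16$ and $m=6$. The load condition reads $M\le68$, and (5) gives $v^2\approx1.0$, $2.1$, and $3.7$ for $M=2$, $3$, and $4$. The first value was already noted in [2] as the reason why (1) fits two stations. The other two are in line with the additional unfairness measured in [1]. These numbers are evaluations of the limit formula, and Th. 2 does not provide a numerical error bound at $W=16$.

## VI. CONCLUSIONS

We analyzed inter-transmissions in the coupled DCF backoff process with uniform backoff values and finitely many window doublings. Exchanging two stations yields an exponential deviation bound at every load. Combined with a mean field analysis, it determines the distribution and variance for large windows, uniformly in the time scale and in $M\le1+\Lambda W$.

The constants in Th. 1 are too conservative for numerical dimensioning, and Th. 2 comes without a rate of convergence. We also leave open whether Lemma 2, which is the source of the load restriction, holds beyond $\Lambda$.

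## APPENDIX

### A. Completion of the Proof of Lemma 2

We show that $A>1$ implies $\lambda>\Lambda$. In this case $\beta=1/e$, so $c_s=g^s/e$ for $s<m$ and $c_m=g^me^{A-1}$. Let $j=\min(m,6)$ and define

$$T_j(A)=g^je^{A-1},\qquad B_j(A)=\frac1{2e}\sum_{s<j}(2g)^s .$$

Then $\sum_{s\ge j}c_s=T_j$, $\sum_{s<j}c_s=e^{A-1}-T_j$, and $\Lambda=B_j(1)+2^{j-1}T_j(1)$. The function $B_j$ is nondecreasing. Differentiation gives

$$T_j''(A)=e^{A-1}(p_0+p_1+2p_2)\le e^{A-1}(1+p_2), \tag{17}$$

where $p_i$ is the probability of the value $i$ under the binomial distribution with parameters $j$ and $e^{-A}$. Tab. I contains the values needed below.

**TABLE I. Load limits and values used in the proof (rounded)**

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Lambda$ | 0.816 | 1.216 | 1.721 | 2.359 | 3.167 | 4.188 |
| $I_j(1)$ | 0.6321 | 0.3996 | 0.2526 | 0.1597 | 0.1009 | 0.0638 |
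| $I_j(3/2)$ | 0.9834 | 0.6976 | 0.4756 | 0.3031 | 0.1691 | 0.0650 |
| $L_j(3/2)$ | 0.873 | 1.419 | 2.146 | 3.032 | 3.925 | 4.341 |

*The range $1<A\le3/2$.* We use (9) with $\nu=2^j$. Since $\psi_\nu(w_s)\le\nu/2$ for $s\ge j$,

$$\lambda\ge B_j(A)+2^{j-1}I_j(A),\qquad I_j(A)=T_j(A)-2(e^{A-1}-A).$$

By (17), $I_j$ is concave. Tab. I shows that $I_j(3/2)>I_j(1)=T_j(1)$. Hence $I_j(A)>T_j(1)$ throughout the range, and $\lambda>\Lambda$.

*The range $A\ge3/2$.* We use (9) with $\nu=2^{j-1}$. For $s\ge j$ we have $\psi_\nu(w_s)=2^{j-s}\nu/4$. The sum $\sum_{s\ge j}2^{j-s}c_s$ is at most $T_j$. If $c_m$ is replaced by $A$, it is at most $\frac2e(1-2^{j-m})+2^{j-m}A\le A$. Consequently,

$$\lambda\ge B_j(A)+2^{j-1}H_j(A),\qquad H_j=A-e^{A-1}+T_j-\tfrac14\min(T_j,A).$$

We check that $H_6\ge0$ in this range. On $[1.5,2.4]$ we use

$$H_6\ge A-e^{A-1}+\tfrac34T_6 .$$

The right-hand side is concave by (17), since $p_2\le80/243<1/3$ for six trials. It exceeds $0.12$ at $A=1.5$ and $0.06$ at $A=2.4$. For $A\ge2.4$ we use

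$$H_6\ge\tfrac34A-\frac1e\sum_{s=0}^5g^s .$$

The right-hand side exceeds $0.03$ at $A=2.4$, and its derivative is at least $\frac34-15e^{-A-1}>0$.

Finally, $H_j\ge H_6+\frac34(T_j-T_6)$ and $T_j-T_6=\frac1e\sum_{s=j}^5g^s$. Therefore

$$\lambda\ge L_j(A):=B_j(A)+\frac{3\cdot2^{j-3}}e\sum_{s=j}^5g^s .$$

The function $L_j$ is increasing, and $L_j(3/2)>\Lambda$ by Tab. I. ∎

## REFERENCES

[1] M. Bredel and M. Fidler, "Understanding fairness and its impact on quality of service in IEEE 802.11," arXiv:0808.3937, 2008.

[2] J.-w. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: Dichotomy of the aggregation," arXiv:0904.4155, 2009.

[3] A. Bhattacharya and A. Kumar, "Analytical modeling of IEEE 802.11-type CSMA/CA networks with short term unfairness," *IEEE/ACM Trans. Networking*, vol. 25, no. 6, 2017. Section numbers refer to arXiv:1607.07021.

[4] R. Jain, D.-M. Chiu, and W. R. Hawe, "A quantitative measure of fairness and discrimination for resource allocation in shared computer system," Tech. Rep. DEC-TR-301, 1984.

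[5] G. Berger-Sabbatel, A. Duda, O. Gaudoin, M. Heusse, and F. Rousseau, "Fairness and its impact on delay in 802.11 networks," in *Proc. of IEEE GLOBECOM*, 2004, pp. 2967–2973.

[6] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Select. Areas Commun.*, vol. 18, no. 3, pp. 535–547, 2000.

[7] A. Kumar, E. Altman, D. Miorandi, and M. Goyal, "New insights from a fixed point analysis of single cell IEEE 802.11 WLANs," in *Proc. of IEEE INFOCOM*, 2005.

[8] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[9] C. Bordenave, D. McDonald, and A. Proutière, "A particle system in interaction with a rapidly varying environment: Mean field limits and applications," arXiv:math/0701363, 2007.

[10] J.-w. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328, 2011.

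[11] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[12] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, pp. 1174–1176, 1969.

[13] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
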